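\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\VvV}{\mathfrak{V}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

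\begin{document}
\title{A short proof of the risk aware minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the minimum principle of Isoh\"at\"al\"a and
Haskell for stochastic differential equations with measure valued
controls and a differentiable, law invariant risk function. The adjoint
process is obtained by transposing It\^o's existence theorem. Testing it
against the difference of two trajectories gives one exact identity,
which yields necessity and, under convexity, sufficiency. The state is
never differentiated with respect to the control, and no fundamental
matrix or existence theory for backward equations is used. All the
original growth exponents are covered. The printed theorem needs two
amendments, as we show by examples. The adjoint equation must include an
orthogonal martingale, which vanishes under the martingale representation
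property used in the original proof. Sufficiency requires a sign
condition, also used in that proof, which holds for every monotone risk
function.
\end{abstract}

\section{Introduction}

Let a state process be governed on $\TT=[0,T]$ by
\begin{equation}\label{eq:sde}
x_t=x_0+\int_0^t\!\int_\Act b(s,x_s,a)\,\pi_s(\D a)\,\D s
+\int_0^t\!\int_\Act\sigma(s,x_s,a)\,\pi_s(\D a)\,\D w_s ,
\end{equation}
where $w$ is a Brownian motion and the control $\pi_t$ is a random
probability measure on an action set $\Act$. The controller pays
\begin{equation}\label{eq:cost}
C^\pi=\int_0^T\!\int_\Act c(t,x_t,a)\,\pi_t(\D a)\,\D t+g(x_T)
\end{equation}
and wishes to minimize $\rho(C^\pi)$, where the risk function $\rho$
depends only on the law of its argument. Isoh\"at\"al\"a and Haskell
\cite[Theorem~4.2]{IH} found that Pontryagin's principle carries over to
this problem once the costs are weighted by the martingale of conditional
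expectations of the derivative of $\rho$. Our purpose is a short and
self-contained proof of their theorem.

\paragraph*{Literature review}
The usual route to a first order stochastic minimum principle
\cite{Ben,CD} has four steps. One proves that the difference quotients of
the state converge to the solution of a variational equation, constructs
the adjoint process, and pairs the two by It\^o's formula. A second
application of It\^o's formula then gives sufficiency. This is the plan
of \cite{IH}, where the adjoint is built from a fundamental matrix and its
inverse. Bonalli and Bonnet \cite{BB} prove necessary conditions for
nonsmooth coherent risk measures by set-valued linearization and
separation, with compact action sets and Lipschitz costs. Berry, Bonalli
and Pfeiffer \cite{BBP} extend that argument to convex risk measures and
general filtrations, with an orthogonal martingale in the adjoint equation.

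We combine two older ideas. The first regards the adjoint as a multiplier
for the state equation, and goes back to Bismut \cite{Bis}. L\"u and Zhang
\cite{LZ} solve backward equations by transposition. Closest to our
construction are Backhoff and Silva \cite{BS}, who identify adjoints with
Lagrange multipliers in the square integrable Brownian setting; Jourani and
Silva \cite{JoS} go on to derive a weak Pontryagin principle through metric
regularity. The second idea is Rozonoer's formula for the increment of the
cost \cite{Roz}. Its stochastic form underlies the usual sufficiency proofs,
including the one in \cite{IH}, and estimates for successive approximation
schemes \cite{KSS}. To compare weak solutions we use the coupling of Yamada
and Watanabe \cite{YW}.

\paragraph*{Contributions and organization of the paper}
Our contribution is the way these ideas shorten the proof.
(\emph{i})~There is one estimate for stochastic differential equations,
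the one in It\^o's existence theorem. It provides the state, its
stability, and, by transposition, the adjoint with exactly the required
integrability.
(\emph{ii})~It\^o's formula is applied once. It leads to an exact identity
that serves both halves of the theorem.
(\emph{iii})~The variational processes and their convergence proofs
disappear. What remains is dominated convergence for a scalar remainder.

Sections~\ref{sec:model} and~\ref{sec:risk} give the assumptions.
Section~\ref{sec:main} states the theorem and deduces it from five lemmas.
Section~\ref{sec:ex} shows that the statement printed in \cite{IH} is false
without two hypotheses that its proof uses tacitly, namely martingale
representation and a sign condition. The lemmas are proved in
Appendix~\ref{sec:proofs}. No result of \cite{IH} is used.

\section{Model}\label{sec:model}

Let $\XX=\RR^{d_x}$ and let $\Act\subset\RR^{d_a}$ be a Borel set. We write
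$\Pp(\Act)$ for the probability measures on $\Act$, $\Pp^s$ for those with
a finite $s$th moment (bounded support if $s=\infty$), and $s^*$ for the
exponent conjugate to $s$. Gradients are taken in the state variable, and
are row vectors for scalar functions. A measure in place of an action means
integration: $f(\eta)=\int f(a)\,\eta(\D a)$. The letter $K$ denotes a
constant that may change from line to line. Drift and diffusion are
collected in the $d_x\times(1+d_w)$ matrix $F=(b,\sigma)$.

\begin{assumption}\label{as:model}
Let $1\le p<r<\infty$ and $r\le m\le\infty$, and put $k=r/p-1$. The initial
law $\nu$ is in $\Pp^r(\XX)$. The functions $F,c,g$ are Borel, continuously
differentiable in $x$, and satisfy
\begin{gather*}
|\nabla F|\le L,\qquad |F(t,0,a)|\le L(1+|a|^{m/r}),\\
|c|+|g|\le L(1+|x|+|a|)^{k+1},\qquad
|\nabla c|+|\nabla g|\le L(1+|x|+|a|)^{k}.
\end{gather*}
If $m=\infty$, then $\Act$ is compact and the second bound reads
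$|F(t,0,a)|\le L$.
\end{assumption}

These conditions follow from \cite[Assumption~2.5 and Definition~2.6]{IH}
with $r=\bar p$ and $m=\bar p_3$, since there $\bar p_2\le m/r$ and
$p_i'\le p_i<k$. They are in force throughout.

\begin{defn}
A \emph{basis} is a probability space with a complete, right-continuous
filtration $\Ff$, a $d_w$-dimensional $\Ff$-Brownian motion $w$, and an
$\Ff_0$-measurable $x_0$ of law $\nu$. A \emph{control} on it is a
progressive $\Pp(\Act)$-valued process $\pi$ such that, if
$m<\infty$,\footnote{In \cite{IH} the supremum replaces the essential
supremum. Our proof covers that convention too. The competitors used for
necessity satisfy the stronger condition whenever $\pi$ does, and
sufficiency is proved against the larger class.}
\[
\EE\Bigl[\esssup_{t\in\TT}\int_\Act|a|^m\,\pi_t(\D a)\Bigr]<\infty .
\]
The class of all controls on all bases is denoted by $\VvV$.
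\end{defn}

On a given basis, $\Ss^s$ is the space of c\`adl\`ag adapted processes with
$|\xi|_T:=\sup_t|\xi_t|\in\Ll^s$. Its subspace $\Nn^s$ consists of the
martingales $n$ with $n_0=0$ and $[n,w]=0$. The Banach space $\Hh^s$ consists
of the progressive processes with $(\int_0^T|u_t|^2\D t)^{1/2}\in\Ll^s$,
modulo $\D t\otimes\PP$-null sets. By the Burkholder--Davis--Gundy (BDG)
inequalities,
\[
(Ju)_t=\int_0^tu^0_s\,\D s+\int_0^tu^1_s\,\D w_s,
\qquad u_s=(u^0_s,u^1_s)\in\RR^{d_x\times(1+d_w)},
\]
defines a bounded operator $J:\Hh^r\to\Ss^r$. In this notation It\^o's
existence theorem reads as follows.

\begin{prop}\label{prop:ito}
Let $\Phi_t(\omega,\xi)\in\RR^{d_x\times(1+d_w)}$ be progressive in
$(t,\omega)$ and $L$-Lipschitz in $\xi\in\XX$, with $\Phi(0)\in\Hh^r$. Then
$u=\Phi(Ju)$ has a unique solution in $\Hh^r$, and
$\|u\|_{\Hh^r}\le K\|\Phi(0)\|_{\Hh^r}$, where $K$ depends only on $L,T,r$
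and the dimensions.
\end{prop}

With $\Phi_t(\xi)=F(t,x_0+\xi,\pi_t)$ we obtain the solution
$x^\pi=x_0+Ju\in\Ss^r$ of Eq.~\eqref{eq:sde}. By stopping, it is the only
continuous adapted solution. Put
$N_\pi=\esssup_t(\int|a|^r\pi_t(\D a))^{1/r}\in\Ll^r$. Since $k+1\le r$, the
inequalities of Jensen and Minkowski give, for almost every $t$,
\begin{equation}\label{eq:growth}
\begin{gathered}
|c(t,\xi,\pi_t)|+|g(\xi)|\le LR^{k+1},\qquad
|\nabla c(t,\xi,\pi_t)|+|\nabla g(\xi)|\le LR^{k}\\
\text{whenever }R\ge1+|\xi|+N_\pi .
\end{gathered}
\end{equation}
In particular $C^\pi\in\Ll^p$. By dominated convergence, $F(t,\cdot,\pi_t)$
and $c(t,\cdot,\pi_t)$ are continuously differentiable. The only relations
between exponents that we need for H\"older's inequality are
\begin{equation}\label{eq:holder}
\frac kr+\frac1r=\frac1p,\qquad \frac kr+\frac1{p^*}=\frac1{r^*}.
\end{equation}

\section{Risk functions}\label{sec:risk}

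A law invariant risk function is a map $\rho:\Pp^p(\RR)\to\RR$. For
$U\in\Ll^p$, its value at the law of $U$ is written $\rho(U)$. A control is
\emph{optimal} if it minimizes $\rho(C^\pi)$ over $\VvV$.

\begin{defn}
The function $\rho$ has the \emph{$\Ll$-derivative}
$\mathrm D\rho(\mu)\in\Ll^{p^*}(\mu)$ at $\mu$ if, on any probability space
and for any $U$ of law $\mu$,
\begin{equation}\label{eq:rho}
\rho(V)-\rho(U)-\EE\bigl[\mathrm D\rho(\mu)(U)\,(V-U)\bigr]=o(\|V-U\|_p)
\quad\text{as }V\to U\text{ in }\Ll^p .
\end{equation}
It is \emph{$\Ll$-convex} at $\mu$ if the left side is nonnegative for all
such $U$ and all $V\in\Ll^p$.
\end{defn}

These are the notions of \cite[Section~3]{IH}, required here at a single
law. It suffices to check them on one atomless probability space, because
every sequence $(U,V_1,V_2,\dots)$ has a copy on such a space.

\section{Risk aware minimum principle}\label{sec:main}

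\paragraph*{Main results}
Fix $\pi\in\VvV$, write $x=x^\pi$, and let $\mu$ be the law of $C^\pi$. When
$\rho$ has an $\Ll$-derivative at $\mu$, set
\[
D=\mathrm D\rho(\mu)(C^\pi),\qquad y'_t=\EE[D\mid\Ff_t].
\]
Then $y'_T=D$, and $y'\in\Ss^{p^*}$ by Doob's inequality; for $p=1$ it is
bounded. Given processes $y_t\in\RR^{1\times d_x}$ and
$z_t\in\RR^{d_w\times d_x}$, the Hamiltonian is
\[
H_t(\xi,a)=y_t\,b(t,\xi,a)+y'_t\,c(t,\xi,a)+\Tr[z_t\,\sigma(t,\xi,a)].
\]
We write $z\cdot\D w$ for the row vector $(\D w)^\top z$.

\begin{thm}[Risk aware minimum principle]\label{thm:main}
Let Assumption~\ref{as:model} hold, let $\pi\in\VvV$, and let $\rho$ have an
$\Ll$-derivative at the law $\mu$ of $C^\pi$. Then the adjoint equation
\begin{equation}\label{eq:adj}
\D y_t=-\nabla H_t(x_t,\pi_t)\,\D t+z_t\cdot\D w_t+\D n_t,\qquad
y_T=y'_T\nabla g(x_T),
\end{equation}
has a unique solution $(y,z,n)\in\Ss^{r^*}\times\Hh^{r^*}\times\Nn^{r^*}$,
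and $z$ may be taken predictable. If every $\Ff$-martingale null at zero is
a stochastic integral against $w$, then $n=0$ and $y,y'$ are continuous.
For any filtration the following hold.

(i) If $\pi$ is optimal, then
\begin{equation}\label{eq:min}
H_t(x_t,\pi_t)=\inf_{\eta\in\Pp^m(\Act)}H_t(x_t,\eta)
\qquad\D t\otimes\PP\text{-almost everywhere.}
\end{equation}

(ii) Suppose that $\rho$ is $\Ll$-convex at $\mu$, that
$\xi\mapsto y'_T\,g(\xi)$ is almost surely convex, and that
$(\xi,\eta)\mapsto H_t(\xi,\eta)$ is convex on $\XX\times\Pp^m(\Act)$ for
almost every $(t,\omega)$. Then Eq.~\eqref{eq:min} implies that $\pi$ is
optimal.
\end{thm}

\begin{rem}
This is \cite[Theorem~4.2]{IH} with two amendments. First, $n$ is absent
there. The proof in \cite{IH} applies the martingale representation theorem
to $\Ff$, and whenever that is legitimate, for instance if $\Ff$ is generated
by $\Ff_0$ and $w$, we recover the printed conclusion. Second, \cite{IH}
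assumes convexity of $g$ rather than of $y'_Tg$, but its proof multiplies the
convexity inequality for $g$ by $D=y'_T$. Our hypothesis holds if $g$ is
affine, or if $g$ is convex and $D\ge0$. Every monotone $\rho$ has $D\ge0$:
take $U=C^\pi$ and $V=U+\epsilon1_{\{D<0\}}$ in Eq.~\eqref{eq:rho}.
Section~\ref{sec:ex} shows that neither amendment can be omitted.
\end{rem}

\paragraph*{Proofs of the main results}
We regard a pair $P=(y,z)$ as the matrix with the row $y$ placed above $z$.
Thus $H_t=\Tr[P_tF]+y'_tc$. For $P\in\Hh^{r^*}$ and $u\in\Hh^r$ put
\[
\langle P,u\rangle=\EE\int_0^T\Tr[P_tu_t]\,\D t .
\]
The first lemma says that the transpose of $J$ is backward integration;
compare \cite[Proposition~3.1]{BS}.

\begin{lem}\label{lem:dual}
(i) For row vectors $\zeta\in\Ll^{r^*}(\Ff_T)$ and $f\in\Hh^{r^*}$, the
equation $\D Y=-f\,\D t+Z\cdot\D w+\D n$, $Y_T=\zeta$, has a unique solution in
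$\Ss^{r^*}\times\Hh^{r^*}\times\Nn^{r^*}$, with $Z$ predictable. It satisfies
\[
\langle(Y,Z),u\rangle=\EE\Bigl[\zeta\,(Ju)_T+\int_0^Tf_t\,(Ju)_t\,\D t\Bigr]
\qquad\forall u\in\Hh^r .
\]
(ii) Every bounded linear functional on $\Hh^r$ is $\langle P,\cdot\rangle$
for exactly one $P\in\Hh^{r^*}$.
\end{lem}

The adjoint equation is therefore the transpose of a forward equation, which
Proposition~\ref{prop:ito} has already solved.

\begin{lem}\label{lem:adj}
Eq.~\eqref{eq:adj} has a unique solution in
$\Ss^{r^*}\times\Hh^{r^*}\times\Nn^{r^*}$, and $P=(y,z)$ satisfies
\begin{equation}\label{eq:weak}
\langle P,u\rangle=\EE\Bigl[D\,\nabla g(x_T)(Ju)_T
+\int_0^T\nabla H_t(x_t,\pi_t)(Ju)_t\,\D t\Bigr]\qquad\forall u\in\Hh^r .
\end{equation}
\end{lem}

Taking for $Ju$ the difference of two trajectories gives the central identity.

\begin{lem}\label{lem:id}
Let $q$ be a control on the basis of $\pi$, and let $\Delta=x^q-x$. Then
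\begin{equation}\label{eq:id}
\begin{aligned}
\EE[D\,(C^q-C^\pi)]
={}&\EE\bigl[D\,\{g(x^q_T)-g(x_T)-\nabla g(x_T)\Delta_T\}\bigr]\\
&+\EE\int_0^T\bigl\{H_t(x^q_t,q_t)-H_t(x_t,\pi_t)
-\nabla H_t(x_t,\pi_t)\Delta_t\bigr\}\,\D t .
\end{aligned}
\end{equation}
\end{lem}

The terms of first order in $\Delta$ cancel on the right. For a small
perturbation we thus need only the size of $\Delta$, and not its derivative.

\begin{lem}\label{lem:first}
Let $q$ be a control on the basis of $\pi$, and let
$\pi^\alpha=\pi+\alpha(q-\pi)$. As $\alpha\to0$ along the sequence $2^{-j}$,
\[
\rho(C^{\pi^\alpha})-\rho(C^\pi)
=\alpha\,\EE\int_0^TH_t(x_t,q_t-\pi_t)\,\D t+o(\alpha).
\]
\end{lem}

The last lemma is needed only because the competitors in part (\emph{ii}) may
live on other probability spaces.

\begin{lem}\label{lem:couple}
For every $\hat q\in\VvV$, the basis of $\pi$ has an extension, with the same
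$x_0$ and $w$, in which all $\Ff$-martingales remain martingales and which
carries a control $q$ such that $C^q$ and $C^{\hat q}$ have the same law.
\end{lem}

Since $H$ is only measurable in $a$, we also use the von Neumann--Aumann
selection theorem \cite[Theorems~III.22 and~III.23]{CV}. If $(S,\mathcal G)$
carries a finite measure and $\Gamma\in\mathcal G\otimes\mathcal B(\Act)$,
it provides $B\in\mathcal G$ and a measurable map $B\to\Act$ with graph in
$\Gamma$, such that $B$ differs from the projection of $\Gamma$ on $S$ by a
negligible set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:adj} gives existence and uniqueness. Under martingale
representation all martingales are continuous, and $[n,w]=0$ forces $n=0$.

(\emph{i}) Fix an integer $j$. Apply the selection theorem, with the
progressive $\sigma$-algebra and the measure $\D t\otimes\PP$, to
\[
\Gamma=\{(t,\omega,a):|a|\le j,\ H_t(x_t,a)<H_t(x_t,\pi_t)\}.
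\]
Let $q$ be the Dirac mass at the selected action on $B$, and let $q=\pi$ off
$B$. This is a control, and $H_t(x_t,q_t-\pi_t)$ is negative on $B$ and zero
elsewhere. Its integral is nonnegative by optimality and
Lemma~\ref{lem:first}, so $B$ is null. As $j$ is arbitrary, outside one null
set we have $H_t(x_t,\pi_t)\le H_t(x_t,a)$ for all $a\in\Act$. Integration
against $\eta$ gives Eq.~\eqref{eq:min}.

(\emph{ii}) On the extension in Lemma~\ref{lem:couple}, $y'$ and $n$ are still
martingales and $[n,w]=0$, so $(y,z,n)$ is still the solution of
Eq.~\eqref{eq:adj}. It therefore suffices to consider a competitor $q$ on the
basis of $\pi$. Along the segment from $(x_t,\pi_t)$ to $(x^q_t,q_t)$, the
increment of the convex function $H_t$ is at least its initial slope:
\[
H_t(x^q_t,q_t)-H_t(x_t,\pi_t)\ge
\nabla H_t(x_t,\pi_t)\Delta_t+H_t(x_t,q_t-\pi_t).
\]
The last term is nonnegative by Eq.~\eqref{eq:min}. So the second expectation
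on the right of Eq.~\eqref{eq:id} is nonnegative, and the first is
nonnegative because $y'_Tg$ is convex. By $\Ll$-convexity,
$\rho(C^q)-\rho(C^\pi)\ge\EE[D\,(C^q-C^\pi)]\ge0$.
\end{proof}

\section{Examples showing that the amendments are needed}\label{sec:ex}

Take $T=2$, $\XX=\RR$, $\Act=\{-1,1\}$, $x_0=0$, $b(t,x,a)=2(t-1)^+a$ and
$\sigma=c=0$. Every control gives $|x_T|\le1$. Both examples satisfy the
standing assumptions of \cite{IH} with $p=1$, $\bar p=4$ and
$\bar p_3=\infty$.

\begin{example}[The orthogonal martingale]
Let $\rho=\EE$ and $g(x)=-x^2$. Let $\varepsilon$ be a fair random sign
independent of $w$, and let $\Ff$ be the augmented filtration of
$(w_t,\varepsilon1_{\{t\ge1\}})$. The control equal to $\delta_1$ before time
$1$ and to $\delta_\varepsilon$ afterwards gives $x_T=\varepsilon$, so it is
optimal. Since $\nabla H=0$,
\[
y_t=\EE[-2\varepsilon\mid\Ff_t]=-2\varepsilon1_{\{t\ge1\}} .
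\]
This process jumps, so Eq.~\eqref{eq:adj} has no solution with $n=0$.
\end{example}

\begin{example}[The sign condition]
Let $\rho=-\EE$ and $g(x)=x^2$. Then $\rho$ is $\Ll$-convex, $g$ is convex,
and the Hamiltonian is affine in $(\xi,\eta)$ for all values of the adjoint
variables. The control $(\delta_{-1}+\delta_1)/2$ gives $x=y=z=n=0$ and $H=0$,
so Eq.~\eqref{eq:min} holds. It is not optimal: its risk is $0$, while that
of $\delta_1$ is $-1$.
\end{example}

\section{Conclusions}

Both halves of the risk aware minimum principle come from
Eq.~\eqref{eq:id}. Its remainders are negligible for small perturbations and
nonnegative under convexity. The identity holds for any $\Ff_T$-measurable
weight $D\in\Ll^{p^*}$, so the risk function serves only to select the
weight. The adjustment process $y'$ arises when this weight is moved inside
a time integral.

\appendix
\section{Proofs of the results}\label{sec:proofs}

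\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:ito}]
Cut $\TT$ into finitely many intervals $I$ of length $\tau$, where
$L\sqrt\tau\,\|J\|\le1/2$. In the norm of $\Hh^r$,
\[
\|1_I\{\Phi(Jv)-\Phi(Jv')\}\|\le\tfrac12\|v-v'\| .
\]
Let $u^-$ be the solution on the intervals preceding $I$, extended by zero.
Then $v\mapsto1_I\Phi(J(u^-+v))$ is a contraction. Its fixed point is the
solution on $I$, and satisfies $\|v\|\le2\|\Phi(0)\|+\|u^-\|$. Induction over
the intervals completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

We use the Kunita--Watanabe decomposition \cite[Section~III.4a]{JS}: every
c\`adl\`ag martingale can be written uniquely as
$M=M_0+\int Z\cdot\D w+n$, where $Z$ is predictable and $n$ is a local
martingale with $n_0=0$ and $[n,w]=0$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(\emph{i}) Any solution satisfies
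\[
Y_t+\int_0^tf_s\,\D s=M_t:=\EE\Bigl[\zeta+\int_0^Tf_s\,\D s\Bigm|\Ff_t\Bigr].
\]
This formula defines $Y$, and the decomposition of $M$ defines $(Z,n)$. In
each coordinate $[M]=\int|Z|^2\D t+[n]$, so the Doob and BDG inequalities
give the stated integrability. By It\^o's product rule,
\[
Y_t(Ju)_t+\int_0^t\bigl\{f_s(Ju)_s-Y_su^0_s-\Tr[Z_su^1_s]\bigr\}\,\D s
\]
is a local martingale null at zero. Its supremum is integrable by H\"older's
inequality, so its expectation at $T$ vanishes.

(\emph{ii}) Working entry by entry, consider a bounded functional $\ell$ on
scalar processes $v\in\Hh^r$. Let $w^{(1)}$ be the first coordinate of $w$.
Since $r>1$, the Doob and BDG inequalities give
$\|v\|_{\Hh^r}\le K\|\int_0^Tv\,\D w^{(1)}\|_r$. By the Hahn--Banach theorem,
$\ell(v)=\EE[\zeta\int_0^Tv\,\D w^{(1)}]$ for some $\zeta\in\Ll^{r^*}(\Ff_T)$.
By (\emph{i}) with $d_x=1$ and $f=0$, this equals
$\EE\int_0^TZ^{(1)}v\,\D t$. For uniqueness, test
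$\langle P,\cdot\rangle=0$ against $P^\top/(1+|P|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
Put $\zeta=D\,\nabla g(x_T)$ and $h_t=y'_t\nabla c(t,x_t,\pi_t)$. By
Eqs.~\eqref{eq:growth} and~\eqref{eq:holder}, $\zeta\in\Ll^{r^*}$ and
$h\in\Hh^{r^*}$. Hence
\[
\ell(u)=\EE\Bigl[\zeta\,(Ju)_T+\int_0^Th_t\,(Ju)_t\,\D t\Bigr]
\]
is a bounded functional on $\Hh^r$. Let $A_t\xi$ be the derivative of
$F(t,\cdot,\pi_t)$ at $x_t$ in the direction $\xi$. For any $P\in\Hh^{r^*}$,
the corresponding gradient $f^P_t=\nabla H_t(x_t,\pi_t)$ is given by
$f^P_t\xi=\Tr[P_t(A_t\xi)]+h_t\xi$, and $f^P\in\Hh^{r^*}$. So
Eq.~\eqref{eq:weak} says that
\[
\langle P,(\mathrm{Id}-AJ)u\rangle=\ell(u)\qquad\forall u\in\Hh^r .
\]
Proposition~\ref{prop:ito}, with $\Phi(\xi)=A\xi+v$ for $v\in\Hh^r$, shows
that $\mathrm{Id}-AJ$ has a bounded inverse. By
Lemma~\ref{lem:dual}(\emph{ii}), Eq.~\eqref{eq:weak} has exactly one solution
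$P\in\Hh^{r^*}$, the representative of $\ell\circ(\mathrm{Id}-AJ)^{-1}$.

Apply Lemma~\ref{lem:dual}(\emph{i}) to $(\zeta,f^P)$. The resulting pair
$(Y,Z)$ represents the right side of Eq.~\eqref{eq:weak}, so $(Y,Z)=P$. Thus
$(Y,Z,n)$ solves Eq.~\eqref{eq:adj}. Conversely, by the same lemma any
solution of Eq.~\eqref{eq:adj} satisfies Eq.~\eqref{eq:weak}. Its drift is
therefore $-f^P$, and it coincides with $(Y,Z,n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $u_t=F(t,x^q_t,q_t)-F(t,x_t,\pi_t)$ and
$\gamma_t=c(t,x^q_t,q_t)-c(t,x_t,\pi_t)$. Then $u\in\Hh^r$, $Ju=\Delta$ and
$\int_0^T|\gamma_t|\,\D t\in\Ll^p$. As $\gamma$ is adapted, conditioning on
$\Ff_t$ gives
\[
\EE\Bigl[D\int_0^T\gamma_t\,\D t\Bigr]=\EE\int_0^Ty'_t\gamma_t\,\D t
=\EE\int_0^T\{H_t(x^q_t,q_t)-H_t(x_t,\pi_t)\}\,\D t-\langle P,u\rangle .
\]
Substitute Eq.~\eqref{eq:weak} and add $\EE[D\,\{g(x^q_T)-g(x_T)\}]$ to both
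sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
The difference $\Delta^\alpha=x^{\pi^\alpha}-x$ equals $Ju$, where
$u=\Phi(Ju)$ and $\Phi_t(\xi)=F(t,x_t+\xi,\pi^\alpha_t)-F(t,x_t,\pi_t)$. Since
$\Phi_t(0)=\alpha F(t,x_t,q_t-\pi_t)$, Proposition~\ref{prop:ito} gives
$\|\Delta^\alpha\|_{\Ss^r}\le K\alpha$, with $K$ independent of $\alpha$.
These bounds are summable over $\alpha=2^{-j}$, $j\ge1$, so
\[
R:=1+|x|_T+N_\pi+N_q+\sum_\alpha|\Delta^\alpha|_T\in\Ll^r .
\]
In particular $|\Delta^\alpha|_T\to0$ almost surely. By the mean value theorem
and Eq.~\eqref{eq:growth},
\[
|C^{\pi^\alpha}-C^\pi|\le K\bigl(R^k|\Delta^\alpha|_T+\alpha R^{k+1}\bigr),
\]
which is $O(\alpha)$ in $\Ll^p$ by Eq.~\eqref{eq:holder}. Thus
Eq.~\eqref{eq:rho} gives
$\rho(C^{\pi^\alpha})-\rho(C^\pi)=\EE[D\,(C^{\pi^\alpha}-C^\pi)]+o(\alpha)$.

Now apply Eq.~\eqref{eq:id} to $\pi^\alpha$, and use
$H_t(x_t,\pi^\alpha_t)-H_t(x_t,\pi_t)=\alpha H_t(x_t,q_t-\pi_t)$. Writing the
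remaining increments as integrals of gradients, we get
\[
\Bigl|\EE[D\,(C^{\pi^\alpha}-C^\pi)]
-\alpha\,\EE\int_0^TH_t(x_t,q_t-\pi_t)\,\D t\Bigr|
\le\EE\bigl[G_\alpha|\Delta^\alpha|_T\bigr]\le K\alpha\|G_\alpha\|_{r^*},
\]
where
\begin{align*}
G_\alpha={}&\int_0^1|D|\,
\bigl|\nabla g(x_T+\lambda\Delta^\alpha_T)-\nabla g(x_T)\bigr|\,\D\lambda\\
&+\int_0^1\!\int_0^T\bigl|\nabla H_t(x_t+\lambda\Delta^\alpha_t,\pi^\alpha_t)
-\nabla H_t(x_t,\pi_t)\bigr|\,\D t\,\D\lambda .
\end{align*}
Both integrands tend to zero almost everywhere, because the gradients are
continuous in the state and $\nabla H_t(\xi,\pi^\alpha_t)$ is affine in
$\alpha$. By Eq.~\eqref{eq:growth} they are bounded by $K|y'|_TR^k$ and
$K(|P_t|+|y'|_TR^k)$, respectively. The variable
$\int_0^T|P_t|\,\D t+|y'|_TR^k$ is in $\Ll^{r^*}$ by Eq.~\eqref{eq:holder}.
Dominated convergence, first in $(\lambda,t)$ and then in $\omega$, gives
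$\|G_\alpha\|_{r^*}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Hats mark objects on the basis of $\hat q$. We first record $\hat q$ in a
continuous path. As $\Pp(\Act)$ is a standard Borel space, there is a Borel
injection $\iota:\Pp(\Act)\to[0,1]$ with a Borel left inverse
$\beta:[-\infty,\infty]\to\Pp(\Act)$. Put
$\hat\kappa_t=\int_0^t\iota(\hat q_s)\,\D s$. On $\mathcal C(\TT)$, with its
natural filtration $(\mathcal K_t)$, define the progressive process
\[
q_t(\kappa)=\beta\Bigl(\limsup_{j\to\infty}
j\,(\kappa_t-\kappa_{(t-1/j)^+})\Bigr).
\]
By Lebesgue's differentiation theorem, $q_t(\hat\kappa)=\hat q_t$ for almost
every $t$.

The pairs $e=(x_0,w)$ and $\hat e=(\hat x_0,\hat w)$ have the same law. Let
$Q(\hat e,\D\kappa)$ be a regular conditional law of $\hat\kappa$ given
$\hat e$. Equip $\Omega\times\mathcal C(\TT)$ with the measure
$\tilde\PP=\PP(\D\omega)\,Q(e(\omega),\D\kappa)$ and the usual augmentation of
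$\Ff_t\otimes\mathcal K_t$.

Let $B\in\mathcal K_t$. The increments of $\hat w$ after $t$ are independent
of $\hat\Ff_t$, so $Q(\hat e,B)$ is almost surely a function of
$(\hat x_0,\hat w_{\cdot\wedge t})$. Hence $Q(e,B)$ is $\Ff_t$-measurable. For
a c\`adl\`ag $\Ff$-martingale $M$ and $G\in\Ff_t$ it follows that
\[
\tilde\EE[(M_T-M_t)1_{G\times B}]=\EE[(M_T-M_t)1_G\,Q(e,B)]=0 .
\]
By right-continuity, $M$ is a martingale in the augmented filtration too. In
particular $w$ remains a Brownian motion, by L\'evy's characterization.

Finally, $(e,\kappa)$ and $(\hat e,\hat\kappa)$ have the same law, so
$q(\kappa)$ is a control. Solve Eq.~\eqref{eq:sde} with this control on the
canonical space of $(e,\kappa)$, and pull the solution back to the two bases.
By pathwise uniqueness this gives $x^q$ and $x^{\hat q}$. Therefore $C^q$ and
$C^{\hat q}$ have the same law.
\end{proof}

\end{document}
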